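# SHARP SEPARATION OF LARGE AND SMALL COEFFICIENTS UNDER A GENERALIZED SPARSITY CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A linear model with $p$ fixed covariates has at most $q$ "large" coefficients, and the magnitudes of its "small" coefficients sum to at most $\eta$. Horowitz and Huang (2013) showed that the adaptive LASSO tells the two groups apart if $q$ is fixed and $\eta$ is negligible relative to every large coefficient. We find the separation that is needed without these restrictions. Under a sparse Riesz condition of rank $m$, its worst-case order is $\sqrt{(\log p)/n}+\eta/\sqrt m$ for all $q$ up to a constant fraction of $m$. With normal errors, we also find its order for each design that satisfies a restricted eigenvalue condition. For a typical realization of a Gaussian design, we obtain the threshold with its exact constant. All three thresholds are attained in polynomial time.

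*Key words and phrases:* Approximate sparsity, high-dimensional data, minimax separation, phase transition, variable selection.

## 1. Introduction

We study the regression model

$$Y_i=\sum_{j=1}^p X_{ij}\beta_j+\varepsilon_i;\qquad i=1,\ldots,n, \tag{1.1}$$

where the covariates are fixed, $n^{-1}\sum_iX_{ij}^2=1$, and the errors have mean zero and scale $\sigma$. The dimension $p$ may exceed $n$. After dividing by $\sqrt n$, we write (1.1) as $y=X\beta+\xi$. The columns $x_j$ of $X$ then have unit length, and $\xi=\varepsilon/\sqrt n$.

Let $0\le a<b$ and $\eta\ge0$. For $A\subseteq\{1,\ldots,p\}$, put

$$\mathcal B_A=\Big\{\beta:\ \min_{j\in A}|\beta_j|\ge b,\quad \max_{j\notin A}|\beta_j|\le a,\quad \sum_{j\notin A}|\beta_j|\le\eta\Big\}. \tag{1.2}$$

The coefficients in $A$ are large and the others are small. The last inequality is the generalized sparsity condition (GSC). Given a bound $q\ge1$ on the number of large coefficients, the risk of a selector $\hat A$ is

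$$R(\hat A)=\max_{|A|\le q}\ \sup_{\beta\in\mathcal B_A}P_\beta(\hat A\ne A). \tag{1.3}$$

The design is held fixed in (1.3).

Theorem 1 of Horowitz and Huang (2013) states that the adaptive LASSO recovers $A$ with probability tending to one. It assumes that $q$ is fixed, $\eta=O(\sqrt{(\log p)/n})$, and $b\gg\sqrt{(\log p)/n}+\eta$. All the small effects together must therefore be negligible compared with a single large one. This is restrictive in a survey with thousands of weakly relevant variables. We ask how large $b$ must be when $q$ grows and $\eta$ is much larger than $b$, and we give three answers.

First, under a sparse Riesz condition of rank $m$, and with $a=b/2$, the worst-case threshold for $b$ has order

$$\sigma\sqrt{\frac{\log p}{n}}+\frac{\eta}{\sqrt m}. \tag{1.4}$$

This holds for all $q$ up to a constant fraction of $m$. If $m\asymp n/\log p$, then $\eta$ can be of order $\sigma$ without changing the order of the threshold. The adaptive LASSO does not attain (1.4).

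Second, with normal errors, we determine the order of the threshold for each design that satisfies a restricted eigenvalue condition. It is given by a modulus of continuity.

Third, we find the exact threshold when $X$ is a typical realization of a Gaussian matrix, $\eta$ is a positive constant, and $a\asymp\sqrt{(\log p)/n}$. It is asymptotically equivalent to

$$\max\Big\{\sigma\sqrt{\tfrac{2\log p}{n}},\ a+\sigma\sqrt{\tfrac{\log n}{n}},\ a+\eta\sqrt{\tfrac{2\log(p/n)}{n}}\Big\}+\max\Big\{\sigma\sqrt{\tfrac{2\log q}{n}},\ \eta\sqrt{\tfrac{2\log(p/n)}{n}}\Big\}, \tag{1.5}$$

throughout the range $q=o(n/\log p)$.

Section 2 discusses earlier work. Section 3 treats general designs, Section 4 treats Gaussian designs, and Section 5 concludes. All proofs are in the Appendix.

## 2. Review of the Literature

When $\eta=0$, concave and multi-stage penalization recover the nonzero coefficients under sparse eigenvalue conditions with $b$ of order $\sigma\sqrt{(\log p)/n}$ (Zhang (2010), Zhang (2013)). In the Gaussian sequence model, the exact threshold is $\sigma(\sqrt{2\log p}+\sqrt{2\log q})/\sqrt n$ to first order (Butucea, Ndaoud, Stepanova, and Tsybakov (2018)). Ndaoud and Tsybakov (2020) studied optimal selection with random designs. Chen, Li, Tian, and Zhu (2026) showed that sup-norm recovery of a sparse vector is much harder if both the coefficients and the errors may depend on the design. In (1.3), only the coefficients may do so.

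Zhang and Huang (2008) analyzed the LASSO under the GSC. Horowitz and Huang (2013) built on that analysis to obtain exact selection by the adaptive LASSO of Zou (2006). Van de Geer, Bühlmann, and Zhou (2011) treated the adaptive and thresholded LASSO in approximately sparse models. Their condition for exact recovery grows with the square root of the size of the target set. Dossal, Chabanol, Peyré, and Fadili (2012) studied the LASSO for compressible signals that are independent of a Gaussian design.

The closest results come from debiasing (Zhang and Zhang (2014), Javanmard and Montanari (2014)). For well-behaved designs, the usual bound on the remainder of the debiased LASSO has order $\sigma q(\log p)/n+\eta\sqrt{(\log p)/n}$. Thresholding that estimator therefore already permits $\eta\asymp\sigma$, provided that $q=O(\sqrt{n/\log p})$.

Li, Zheng, Zhou, and Zhu (2021) accommodated $o(n/\log p)$ strong signals in inference on one coefficient. They used score vectors that are exactly orthogonal to a screened set, an idea that we adopt. Their strong signals exceed the noise level by a power of $n$. Their screened set must contain all of these signals, and its randomness must not affect the inference, which they note can be ensured by splitting the data. At the signal levels considered here, screening may err in both directions, and a fixed design cannot in general be split. We instead bound the screening errors in terms of $\eta$ alone and show that the scores are stable under such errors.

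Our screening step is a variant of the multi-stage method of Zhang (2013). The modulus of continuity in Section 3.2 is that of Donoho (1994). Armstrong, Kolesár, and Kwon (2020) used this approach in regression with a known set of unrestricted covariates, whereas that set is unknown here. We know of no earlier matching upper and lower bounds for selection under the GSC with a fixed design, and of no earlier form of (1.5).

## 3. The Linear Model with a General Design

Section 3.1 establishes (1.4), and Section 3.2 gives the threshold for an individual design. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$'th coordinate vector, and $1_T=\sum_{j\in T}e_j$. The vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. For an error probability $\alpha\in(0,1/2)$, put

$$h=\sigma\sqrt{2n^{-1}\log(8p/\alpha)}.$$

A procedure is called polynomial-time if, apart from elementary operations, it solves polynomially many convex quadratic or second-order cone programs of polynomial size. The numerical constants in this section are not optimized.

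### 3.1. Designs satisfying the sparse Riesz condition

The design satisfies the sparse Riesz condition (SRC) with rank $m\le p$ and bounds $0<c_*\le1\le c^*$ if $c_*\|v\|^2\le\|Xv\|^2\le c^*\|v\|^2$ whenever $v$ has at most $m$ nonzero components. Put $\rho=c^*/c_*$ and $\kappa=\sqrt{c_*}$. Our conditions are as follows.

(A1) $E\exp(u'\xi)\le\exp\{\sigma^2\|u\|^2/(2n)\}$ for all $u\in\mathbb R^n$.

(A2) The SRC holds with rank $m\ge288\rho q$.

Independent subgaussian errors satisfy (A1). Horowitz and Huang (2013) state the SRC with rank $q$. However, the result of Zhang and Huang (2008) that they use requires the rank to exceed a multiple of $\rho|A|$, as (A2) does. Some such margin is necessary, since rank $q=1$ permits identical columns.

The estimator has two steps. For $|S|\le q$, let

$$\tilde\beta(S)\in\operatorname*{argmin}_\theta\big\{0.5\|y-X\theta\|^2+2h\|\theta_{S^c}\|_1\big\}. \tag{3.1}$$

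Let $H_t(w)$ be the set $\{j:|w_j|>t\}$, trimmed to the indices of the $q$ largest $|w_j|$ if it has more than $q$ elements. Put $h_1=h/\kappa^2$ and $K=\lceil\log_2(2q)\rceil$. The screening step computes

$$S_0=\emptyset,\qquad S_{i+1}=H_{33h_1}(\tilde\beta(S_i)),\qquad \hat S=S_K,\qquad \tilde\beta=\tilde\beta(\hat S). \tag{3.2}$$

For the correction step, put $\gamma=4\sqrt{\rho/m}$. For $|S|\le q$ and $\|f\|\le1$, define the score vector $z(S,f)=X\theta$, where $\theta$ minimizes

$$0.5\|X\theta\|^2-f'\theta+\gamma\|\theta_{S^c}\|_1. \tag{3.3}$$

The estimator is

$$\hat\beta_j=\tilde\beta_j+z(\hat S,e_j)'(y-X\tilde\beta);\qquad j=1,\ldots,p. \tag{3.4}$$

Both steps use the whole sample, and neither uses $\eta$.

**Theorem 1.** *Let* (A1) *and* (A2) *hold, and let $b\ge67h/c_*$. For every $|A|\le q$ and $\beta\in\mathcal B_A$, with probability at least $1-\alpha$,*

$$\|\hat\beta-\beta\|_\infty\le r_n\equiv\frac{h}{\sqrt{c_*}}+348\,\eta\sqrt{\frac{\rho}{m}}.$$

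*If also $b-a>2r_n$, then on the same event $\{j:|\hat\beta_j|>(a+b)/2\}=A$, and $\operatorname{sgn}\hat\beta_j=\operatorname{sgn}\beta_j$ for all $j\in A$.*

If $b\gg\sqrt{(\log p)/n}+\eta$, we can take $a=\eta$ and let $\alpha\to0$ slowly. The thresholded estimator then has the selection and sign properties in Theorem 1 of Horowitz and Huang (2013). Theorem 1 also allows $q$ to be of order $m$ and $\eta$ to be of order $b\sqrt m$.

For lower bounds, we use the following special case of (A1).

(A3) $\xi\sim N(0,n^{-1}\sigma^2I)$.

**Theorem 2.** *Let* (A3) *hold, $p\ge16$, and $a=b/2$.*

(i) *If $b\le\sigma\sqrt{(\log p)/(2n)}$, then $R(\hat A)\ge1/2$ for every design and every selector.*

(ii) *There is a numerical constant $c_0>0$ with the following property. If $p>4m$ and $m\log p\le c_0n$, there is a design satisfying the SRC with rank $m$ and bounds $1/2$ and $3/2$ for which every selector has $R(\hat A)\ge1/2$ whenever $b\le\eta/\sqrt m$.*

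Part (i) is standard. Together, Theorems 1 and 2 show that neither term of (1.4) can be reduced.

The next result shows that a sharper analysis of the adaptive LASSO would not give Theorem 1. In our scaling, that method adds to $0.5\|y-X\theta\|^2$ first the penalty $\lambda_1\|\theta\|_1$ and then the penalty $\lambda_2\sum_j|\theta_j|/|\theta_j^{(1)}|$, where $\theta^{(1)}$ is the first solution.

**Proposition 1.** *Let* (A1) *hold, $b\ge2h$, $a=b/2$, $\eta\ge18b^2/h$, and $2+18b^2/h^2\le p\le n$. There are a design with all eigenvalues of $X'X$ in $[1/2,3/2]$ and a $\beta\in\mathcal B_{\{1\}}$ such that, with probability at least $1-\alpha$, no choice of $\lambda_1>2h$ and $\lambda_2\ge0$ makes the adaptive LASSO select exactly $\{1\}$.*

Thus, when $b\asymp h$, the adaptive LASSO can fail with $\eta$ of order $h$, whereas (3.4) tolerates $\eta$ of order $h\sqrt m$.

### 3.2. The threshold for a given design

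A particular design may be more favorable than the one in Theorem 2(ii). For any design, define

$$\omega_A(t)=\sup\{\|v\|_\infty:\ \|Xv\|\le t,\ \|v_{A^c}\|_1\le\eta\}.$$

We replace (A2) with a restricted eigenvalue condition.

(A4) There is a $\kappa\in(0,1]$ such that $\|v\|\le\|Xv\|/\kappa+\|v_{A^c}\|_1/(6\sqrt q)$ for all $v\in\mathbb R^p$ and all $|A|\le q$.

Condition (A2) implies (A4) by Lemma A.1. Condition (A4) imposes no upper bound on sparse eigenvalues, so it allows equicorrelated covariates.

**Theorem 3.** *Let* (A3) *hold.*

(i) *Under* (A4), *there is a randomized polynomial-time selector, not depending on $\eta$ or $A$, such that $\sup_{\beta\in\mathcal B_A}P_\beta(\hat A\ne A)\le\alpha$ for every $|A|\le q$ satisfying*

$$b\ge95h/\kappa^2,\qquad b-a\ge570\,\omega_A(h).$$

(ii) *Let $X$ be any design, $a=b/2$, and $|A|\le q$. Let $\Phi$ be the standard normal distribution function. If $b<\omega_A(\sigma\Phi^{-1}(1-\alpha)/\sqrt n)$, then every selector errs with probability greater than $\alpha$ at some $\beta\in\mathcal B_{T}$ with $|T|\le q$ and $|T\triangle A|\le2$.*

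Take $\alpha=1/p$, $p\ge16$, and $a=b/2$. Since $\omega_A(ct)\ge c\,\omega_A(t)$ for $0<c\le1$, Theorems 2(i) and 3 show that the threshold for $R(\hat A)\le1/p$ is

$$b\asymp h+\max_{|A|\le q}\omega_A(h)$$

for every design satisfying (A4). The constants depend only on $\kappa$. The result is also local: the term $\omega_A(h)$ is unavoidable even if $A$ is known up to two elements.

## 4. The Exact Threshold for Gaussian Designs

We now draw a Gaussian design once, normalize its columns, and hold it fixed. The risk (1.3) is then a function of $X$. Put $\lambda=\sqrt{2(\log p)/n}$, and consider the following conditions as $n\to\infty$.

(A5) The columns of $X$ are independent and uniformly distributed on the unit sphere of $\mathbb R^n$.

(A6) $p\ge n$, $(\log p)^3=o(n)$, $q\log p=o(n)$, $\log n/\log p\to\nu\in[0,1]$, and $\log q/\log p\to\vartheta$.

(A7) $\sigma$ and $\eta$ are positive constants, and $a=\bar a\lambda$ and $b=\bar b\lambda$ for constants $0<\bar a<\bar b$.

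Conditions on the errors are understood to hold given $X$. Define

$$\mu=\eta\sqrt{1-\nu},\qquad t_0=\max\{\sigma,\ \bar a+\sigma\sqrt{\nu/2},\ \bar a+\mu\},\qquad t_1=\max\{\sigma\sqrt\vartheta,\ \mu\}.$$

**Theorem 4.** *Let* (A5)–(A7) *hold.*

(i) *If* (A1) *holds and $\bar b>t_0+t_1$, there is a polynomial-time selector with $R(\hat A)\to0$ in probability.*

(ii) *If* (A3) *holds and $\bar b<t_0+t_1$, then $\inf_{\hat A}R(\hat A)\ge1/2-o_p(1)$, where the infimum is over all selectors.*

This is (1.5). The quantity $t_0\lambda$ measures how large a small coefficient can appear to be, and $t_1\lambda$ measures how much a large coefficient can appear to shrink. Within each, the effects of the errors and of the small coefficients combine through a maximum. The reason is that the small coefficients can bias any chosen coordinate by $\mu\lambda$, but can appreciably bias only a bounded number of coordinates at once. The noise in a bounded number of prespecified coordinates is $o_p(\lambda)$.

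As $\bar a\downarrow0$, the threshold $t_0+t_1$ has three phases:

$$\sigma+\sigma\sqrt\vartheta\ \text{ if }\mu\le\sigma\sqrt\vartheta,\qquad \sigma+\mu\ \text{ if }\sigma\sqrt\vartheta\le\mu\le\sigma,\qquad 2\mu\ \text{ if }\mu\ge\sigma.$$

In the first phase, it equals the threshold for an orthogonal design with exact sparsity, although $\eta/b\to\infty$. In the third, it does not depend on the error variance.

## 5. Conclusions

Large coefficients can be identified even when they are numerous and the small ones, taken together, far outweigh the weakest of them. Under the SRC, the worst-case cost of the small coefficients is $\eta/\sqrt m$. For a given design the cost is described by $\omega_A$, and for Gaussian designs it is given exactly by (1.5).

The procedures use knowledge of $\sigma$, $q$, the design constants, and the dividing line between large and small. The one in Theorem 4 also uses $\eta$. We have not determined the exact constant for correlated designs, or the threshold for each individual design when $\alpha$ is fixed.

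## Appendix: Proofs of Theorems

### A.1. Preliminary lemmas

By (A1), for nonrandom $u$ and $c>0$,

$$P(|u'\xi|>ch\|u\|)\le2\{\alpha/(8p)\}^{c^2}. \tag{A.1}$$

We use the following decomposition from Candès, Romberg, and Tao (2006). If $A^c$ is divided into consecutive blocks $T_1,T_2,\ldots$ of size $s$ in decreasing order of $|v_j|$, the last block possibly being smaller, then

$$\sum_{i\ge2}\|v_{T_i}\|\le\|v_{A^c}\|_1/\sqrt s. \tag{A.2}$$

Indeed, each magnitude in a block is at most the average magnitude in the preceding block.

We also use two facts about independent columns that are uniform on the unit sphere of $\mathbb R^n$.

(F1) For a fixed unit vector $u$ and $t\ge0$, $P(u'x_j>t)\le\exp(-nt^2/2)$ (Ball (1997, Lemma 2.2)).

(F2) There are numerical constants $C,c>0$ such that, if $0<\delta<1$ and $n\ge C\delta^{-2}s\log(ep/s)$, the SRC holds with rank $s$ and bounds $1\pm\delta$ with probability at least $1-2\exp(-c\delta^2n)$ (Vershynin (2012, Theorem 5.65)).

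**Lemma A.1.** *Under* (A2), *$\|v\|\le\|Xv\|/\kappa+\sqrt{8\rho/m}\,\|v_{A^c}\|_1$ for all $v$ and all $|A|\le q$. In particular,* (A4) *holds.*

**Proof.** Take $s=\lceil m/2\rceil$ in (A.2) and put $T=A\cup T_1$, so that $|T|\le m$. Then $\kappa\|v_T\|\le\|Xv_T\|\le\|Xv\|+\sqrt{c^*/s}\,\|v_{A^c}\|_1$ and $\|v_{T^c}\|\le\|v_{A^c}\|_1/\sqrt s$. Finally, $(1+\sqrt\rho)/\sqrt s\le\sqrt{8\rho/m}\le1/(6\sqrt q)$. ∎

Assume (A1) and (A4), and fix $|A|\le q$ and $\beta\in\mathcal B_A$. Regress $\xi$ on the columns in $A$. Let $r$ be the residual, and let $\beta^\circ-\beta$ be the coefficient vector, extended by zeros outside $A$. Then $y=X\beta^\circ+r$, and $x_j'r=0$ for $j\in A$.

For $j\notin A$, $x_j'r$ is a linear form in $\xi$ of norm at most 1. For $j\in A$, (A4) shows that $\beta_j^\circ-\beta_j$ is a linear form of norm at most $1/\kappa$. By (A.1), the event

$$\mathcal E=\{\|X'r\|_\infty\le h,\ \|\beta^\circ-\beta\|_\infty\le h_1\}$$

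has probability at least $1-\alpha/4$.

**Lemma A.2.** *On $\mathcal E$, the following holds for every $|S|\le q$. Put $d=|S\triangle A|$, $v=\tilde\beta(S)-\beta^\circ$, and $B=16(dh_1+\eta)$. Then*

$$\|v_{A^c}\|_1\le B,\qquad \|v\|\le\sqrt{h_1B}+\frac{B}{6\sqrt q},\qquad \|v_T\|_1\le|T|h_1+\frac B2\quad\text{if }|T|\le2q.$$

**Proof.** The subgradient condition for (3.1) gives

$$r'Xv-\|Xv\|^2\ge2h\big(\|\tilde\beta(S)_{S^c}\|_1-\|\beta^\circ_{S^c}\|_1\big).$$

The $j$'th term of the difference in parentheses is at least $-|v_j|$ for $j\in A\setminus S$, and at least $|v_j|-2|\beta_j|$ for $j\notin A\cup S$. The difference is therefore at least $\|v_{A^c}\|_1-\|v_{S\triangle A}\|_1-2\eta$. Since $r'Xv\le h\|v_{A^c}\|_1$,

$$\|Xv\|^2+h\|v_{A^c}\|_1\le hB_0,\qquad B_0=2\sqrt d\,\|v\|+4\eta.$$

By (A4), $\|v\|\le\sqrt{h_1B_0}+B_0/(6\sqrt q)$. As $d\le2q$,

$$B_0\le2\sqrt{dh_1B_0}+B_0/2+4\eta\le4dh_1+3B_0/4+4\eta.$$

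Hence $B_0\le B$, which proves the first two claims. For the third, $\|v_T\|_1\le\sqrt{|T|h_1B}+B/4\le|T|h_1+B/2$. ∎

We need two properties of $S=H_t(w)$. Call $j$ *misplaced* if $j\notin A$ and $|w_j|>t$, or if $j\in A$ and $|w_j|\le t$. Then

$$\text{at least half of }S\triangle A\text{ is misplaced},\qquad \|w_{A\setminus S}\|_1\le t|S\triangle A|+\|w_{S\setminus A}\|_1. \tag{A.3}$$

Both are immediate if there is no trimming. Otherwise $|S|=q$, so $|S\setminus A|\ge|A\setminus S|$. Every index in $S\setminus A$ is then misplaced, and its $|w_j|$ is at least that of every index in $A\setminus S$.

**Lemma A.3.** *If $b\ge67h_1$, then on $\mathcal E$ the output of* (3.2) *satisfies*

$$h_1|\hat S\triangle A|\le\frac{9\eta}4,\qquad \|(\tilde\beta-\beta)_{\hat S^c}\|_1\le83\eta,\qquad \sum_{j\in\hat S}(|\tilde\beta_j-\beta_j|-2h_1)_+\le26\eta.$$

**Proof.** Put $d_i=|S_i\triangle A|$ and $v=\tilde\beta(S_i)-\beta^\circ$. Let $T$ be the misplaced part of $S_{i+1}\triangle A$. On $T\cap A$ we have $|v_j|\ge33h_1$, because $|\beta_j^\circ|\ge66h_1$. On $T\setminus A$ we have $|v_j|+|\beta_j|>33h_1$. By Lemma A.2,

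$$33h_1|T|\le\|v_T\|_1+\eta\le h_1|T|+8d_ih_1+9\eta.$$

So $d_{i+1}\le2|T|\le d_i/2+9\eta/(16h_1)$. Since $d_0\le q$, we get $d_K\le1/2+9\eta/(8h_1)$. The first claim follows because $d_K$ is an integer.

Now apply Lemma A.2 to $\hat S$, for which $B\le52\eta$. We obtain

$$\|(\tilde\beta-\beta)_{\hat S^c}\|_1\le\|v_{A^c}\|_1+\|v_{A\setminus\hat S}\|_1+d_Kh_1\le3B/2+2d_Kh_1\le83\eta.$$

The last sum in the lemma is at most $\|v_T\|_1-|T|h_1\le B/2$, where now $T=\{j\in\hat S:|v_j|>h_1\}$. ∎

**Lemma A.4.** *Let* (A2) *hold, $|S|,|A|\le q$, and $\|f\|,\|\bar f\|\le1$. Then $z=z(S,f)$ is well defined and $\|z\|\le1/\kappa$. The vector $u=f-X'z$ satisfies $u_S=0$ and $\|u\|_\infty\le\gamma$. Moreover,*

$$\|z(S,f)-z(A,\bar f)\|\le\big(\|f-\bar f\|+\gamma\sqrt{|S\triangle A|}\big)/\kappa.$$

**Proof.** By Lemma A.1, $f'\theta\le\|\theta\|\le\|X\theta\|/\kappa+(\gamma/\sqrt2)\|\theta_{S^c}\|_1$. Thus (3.3) has bounded sublevel sets and a minimizer $\theta$. Strict convexity in $X\theta$ makes $z$ unique.

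The optimality conditions say that $u$ is a subgradient of $\gamma\|\theta_{S^c}\|_1$, which gives the claims about $u$. They also give $\|z\|^2+\gamma\|\theta_{S^c}\|_1=f'\theta$, so $\|z\|\le1/\kappa$.

We bound the support of $\theta$ by an argument of the type in Zhang and Huang (2008). If $T\subseteq\operatorname{supp}(\theta)\setminus S$ and $|T|\le m$, then

$$\gamma\sqrt{|T|}=\|u_T\|\le1+\sqrt{c^*}\|z\|\le2\sqrt\rho,$$

so $|T|\le m/4$. Hence $|\operatorname{supp}(\theta)|\le q+m/4$.

Let $\bar\theta,\bar z,\bar u$ correspond to $(A,\bar f)$. The vector $\theta-\bar\theta$ has at most $m$ nonzero components, so $\|\theta-\bar\theta\|\le\|z-\bar z\|/\kappa$. Also,

$$\|z-\bar z\|^2=(f-\bar f)'(\theta-\bar\theta)-\sum_k(u_k-\bar u_k)(\theta_k-\bar\theta_k).$$

The summands with $k\notin S\triangle A$ are nonnegative by monotonicity of subgradients. For $k\in S\triangle A$, one of $u_k$ and $\bar u_k$ is zero, so $|u_k-\bar u_k|\le\gamma$. The Cauchy-Schwarz inequality completes the proof. ∎

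**Lemma A.5.** *Let* (A1) *hold, and let $z_j(S)$, for $j\le p$ and $|S|\le q$, be nonrandom vectors. With probability at least $1-\alpha/2$, for all $j$ and $S$,*

$$|z_j(A)'\xi|\le h\|z_j(A)\|,\qquad |\{z_j(S)-z_j(A)\}'\xi|\le h\sqrt{2|S\triangle A|}\,\|z_j(S)-z_j(A)\|.$$

**Proof.** For $d\ge1$, at most $p^{d+1}\le p^{2d}$ pairs $(j,S)$ have $|S\triangle A|=d$. By (A.1), the probability of a violation is at most $\alpha/4+2\sum_{d\ge1}(\alpha/8)^{2d}\le\alpha/2$. ∎

### A.2. Proofs for Section 3

**Proof of Theorem 1.** Put $z_j(S)=z(S,e_j)$ and $u_j=e_j-X'z_j(\hat S)$. Then

$$\hat\beta_j-\beta_j=z_j(A)'\xi+\{z_j(\hat S)-z_j(A)\}'\xi+u_j'(\tilde\beta-\beta).$$

Work on the intersection of $\mathcal E$ with the event in Lemma A.5, and apply Lemmas A.3 and A.4. In absolute value, the first term is at most $h/\kappa$. The second is at most $\sqrt2\gamma|\hat S\triangle A|h/\kappa\le4\gamma\eta$. The third is at most $83\gamma\eta$, because $u_j$ vanishes on $\hat S$. These bounds sum to $r_n$. The claims about selection and signs follow from $r_n<(b-a)/2$. ∎

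**Proof of Theorem 2.** For (i), let $\beta=be_J$, with $J$ uniform on $\{1,\ldots,p\}$. The mutual information between $J$ and $y$ is at most $nb^2/(2\sigma^2)\le(\log p)/4$. By Fano's inequality, the error probability is at least $3/4-\log2/\log p\ge1/2$.

For (ii), take $x_1,\ldots,x_{4m}$ orthonormal and $x_{4m+1}=(4m)^{-1/2}\sum_{k\le4m}x_k$. The Gram matrix of any $m$ of these columns has eigenvalues within $\sqrt{m/(4m)}=1/2$ of 1. If $c_0$ is small enough, their orthogonal complement has dimension at least $n/2$, and (F2) provides the remaining columns in that complement with the same rank and bounds.

Put $w=(4m)^{-1/2}\sum_{k\le4m}e_k$. Since $\|bw/2\|_1=b\sqrt m\le\eta$, we have $bw/2\in\mathcal B_\emptyset$ and $be_{4m+1}-bw/2\in\mathcal B_{\{4m+1\}}$. These two vectors give the same distribution of $y$. ∎

**Proof of Proposition 1.** Let $s=\lceil17b^2/h^2\rceil\le18b^2/h^2$ and $T=\{3,\ldots,s+2\}$. Take the columns other than $x_2$, together with a vector $f$, to be orthonormal. Put $x_2=(2\sqrt s)^{-1}\sum_{k\in T}x_k+(\sqrt3/2)f$. The eigenvalues of $X'X$ are $1/2$, 1, and $3/2$. Let $\beta=be_1+h1_T\in\mathcal B_{\{1\}}$.

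With probability at least $1-\alpha$, $\|X'\xi\|_\infty\le h$. On this event,

$$x_2'y\ge h\sqrt s/2-h>b+h\ge x_1'y>0.$$

Set $\theta^{(1)}_j=(x_j'y-\lambda_1)_+$ for $j=1,2$, and $\theta^{(1)}_j=0$ otherwise. Since $0\le\theta^{(1)}_2\le h\sqrt s/2$, we have $|x_k'(y-X\theta^{(1)})|\le2h<\lambda_1$ for $k\ge3$. So $\theta^{(1)}$ is the unique LASSO solution, and $\theta^{(1)}_2\ge\theta^{(1)}_1$. Because $x_1'x_2=0$, the second stage selects $j\in\{1,2\}$ exactly when $\theta^{(1)}_jx_j'y>\lambda_2$. If it selects 1, it also selects 2. ∎

**Proof of Theorem 3.** For (i), we use Gaussian randomization, as in Rasines and Young (2023). Draw $\zeta\sim N(0,n^{-1}\sigma^2I)$ independently of $y$. Then $y+\zeta$ and $y-\zeta$ are independent and satisfy the model with $\sqrt2\sigma$ in place of $\sigma$. Put $\bar h=\sqrt2h$, $\bar h_1=\bar h/\kappa^2$, and $\Delta=(b-a)/5$.

Compute $\hat S$ and $\tilde\beta$ from $y+\zeta$, using $\bar h$ in place of $h$. Let $z_j$ solve

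$$\min_z\|e_j-X'z\|_\infty\quad\text{subject to}\quad \bar h\|z\|+2\bar h_1\|(e_j-X'z)_{\hat S}\|_1\le\Delta, \tag{A.4}$$

with $z_j=0$ if the problem is infeasible. Put $\hat\beta_j=\tilde\beta_j+z_j'(y-\zeta-X\tilde\beta)$, and select $j$ if $|\hat\beta_j|>(a+b)/2$.

Since $b\ge67\bar h_1$, the conclusions of Lemma A.3 hold with probability at least $1-\alpha/4$. They imply that $\tilde\beta-\beta$ lies in the symmetric compact convex set

$$\mathcal C=\{w+\bar w:\ \|w\|_1\le109\eta,\ \operatorname{supp}(\bar w)\subseteq\hat S,\ \|\bar w\|_\infty\le2\bar h_1\}.$$

They also imply that $\|v_{A^c}\|_1\le114\eta$ for all $v\in\mathcal C$. The support function of $\mathcal C$ is $\psi(u)=109\eta\|u\|_\infty+2\bar h_1\|u_{\hat S}\|_1$. By the minimax theorem,

$$\begin{aligned}\min_z\{\bar h\|z\|+\psi(e_j-X'z)\}&=\max_{v\in\mathcal C}\inf_z\{v_j+\bar h\|z\|-z'Xv\}\\&=\max\{v_j:v\in\mathcal C,\ \|Xv\|\le\bar h\}\le114\,\omega_A(h)\le\Delta.\end{aligned}$$

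A minimizer on the left is feasible for (A.4). Hence $109\eta\|e_j-X'z_j\|_\infty\le\Delta$.

Conditionally on $y+\zeta$, (A.1) gives $|z_j'(\xi-\zeta)|\le\bar h\|z_j\|$ for all $j$ with probability at least $1-\alpha/4$. On both events,

$$|\hat\beta_j-\beta_j|\le\bar h\|z_j\|+\psi(e_j-X'z_j)\le2\Delta<(b-a)/2$$

for all $j$. This proves (i).

For (ii), the definition of $\omega_A$ and rescaling give $v$ and $j$ with

$$v_j=\|v\|_\infty=b/2,\qquad \|Xv\|<\sigma\Phi^{-1}(1-\alpha)/\sqrt n,\qquad \|v_{A^c}\|_1\le\eta/2.$$

If $|A\cup\{j\}|>q$, then $j\notin A$, and we delete one element from $A$. This at most doubles $\|v_{A^c}\|_1$. Put $\beta^\pm=2b1_{A\setminus\{j\}}+(b/2)e_j\pm v$. Then $\beta^+\in\mathcal B_{A\cup\{j\}}$ and $\beta^-\in\mathcal B_{A\setminus\{j\}}$. By the Neyman-Pearson lemma, every test between them has an error probability of at least $\Phi(-\sqrt n\|Xv\|/\sigma)>\alpha$. ∎

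### A.3. Proof of Theorem 4(i)

Choose constants $g>\sqrt{1-\nu}$, $t$, and $\delta>0$ such that

$$\max\{\sigma,\bar a+\sigma\sqrt{\nu/2},\bar a+g\eta\}+4\delta\le t\le\bar b-\max\{\sigma\sqrt\vartheta,g\eta\}-4\delta. \tag{A.5}$$

Take $\alpha=1/p$, so that $h\asymp\lambda$. Put $\Gamma=X'X-I$. By (A6), $q\lambda^2\to0$ and $1/\lambda=p^{\nu/2+o(1)}$. All order symbols below are uniform in the indices, in $A$, and in $\beta\in\mathcal B_A$. The proof has four steps.

*Step 1: the design.* With probability tending to one, $X$ has the following three properties.

(D1) For a constant $C$, every principal submatrix of $\Gamma$ of size $s\le m\equiv\lfloor(2C\lambda)^{-2}\rfloor$ has operator norm at most $C\lambda\sqrt s$.

(D2) There is a constant $d_0$ such that, for every $T$ with $|T|=d_0$, fewer than $d_0$ indices $k\notin T$ satisfy $\sum_{j\in T}|\Gamma_{jk}|>d_0\delta\lambda/(2\eta)$.

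(D3) There are explicit vectors $z_j^0$ with $\|z_j^0\|=1+o(1)$ such that $u_j^0=e_j-X'z_j^0$ satisfies $|u^0_{jk}|\le\min(|\Gamma_{jk}|,g\lambda)+o(\lambda)$ for all $j$ and $k$.

Property (D1) follows from (F2) and a union bound over $s$. It implies that $\max|\Gamma_{jk}|=O(\lambda)$ and that (A2) holds with bounds $1/2$ and $3/2$. In particular, $\gamma=O(\lambda)$ and $h_1=O(\lambda)$.

For (D2), condition on the columns in $T$, and suppose that their Gram matrix has norm at most 2, as it does under (D1). Apply (F1) to the $2^{d_0}$ signed sums of these columns. Each $k\notin T$ satisfies the inequality in (D2) with probability at most $2^{d_0}p^{-d_0\delta^2/(8\eta^2)}$. For a large constant $d_0$, this is eventually below $p^{-3}$. These events are conditionally independent over $k$. A union bound over $T$ and the $d_0$ offending indices gives $p^{2d_0}p^{-3d_0}\to0$.

For (D3), put

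$$\phi_j=\sum_{i\ne j}\Gamma_{ji}I(|\Gamma_{ji}|>g\lambda)x_i,\qquad z_j^0=\frac{x_j-\phi_j}{1-x_j'\phi_j}.$$

Given $x_j$, the number of nonzero terms in $\phi_j$ is binomial, with mean at most $2p^{1-g^2}$ by (F1). Choose $c>0$ with $1-g^2+c<\nu$, and put $M=\lceil(6+2/c)p^{(1-g^2+c)_+}\rceil$. The probability of $M$ or more terms is at most $(2ep^{1-g^2}/M)^M\le p^{-2}$. Also $M\lambda^2\to0$, whether or not the exponent in $M$ is zero. Thus (D1) gives $\max_j\|\phi_j\|^2=O(M\lambda^2)=o(1)$.

For $k\ne j$, let $\phi_j^{(k)}$ be $\phi_j$ without the term $i=k$. Then

$$x_k'(x_j-\phi_j)=\Gamma_{jk}I(|\Gamma_{jk}|\le g\lambda)-x_k'\phi_j^{(k)}.$$

The vector $\phi_j^{(k)}$ is independent of $x_k$. By (F1), with probability tending to one, $|x_k'\phi_j^{(k)}|\le2\lambda\|\phi_j^{(k)}\|=o(\lambda)$ for all pairs. Since $u^0_{jj}=0$, (D3) follows. From now on, fix a design satisfying (D1)–(D3).

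*Step 2: the noise.* By (A1) and a union bound, any $p^{s+o(1)}$ nonrandom linear forms in $\xi$ of norm at most $1+o(1)$ are all bounded in absolute value by $(\sigma\sqrt s+\delta)\lambda$ with probability $1-o(1)$.

Let $L_1,\ldots,L_p$ be forms with this norm bound. Apply the statement to all indices, to $A$, and to $\{j\notin A:|\beta_j|>\delta\lambda\}$. The last set has at most $\eta/(\delta\lambda)=p^{\nu/2+o(1)}$ elements. By (A.5), with probability $1-o(1)$,

$$\max_{j\notin A}|\beta_j+L_j|\le(t-2\delta)\lambda,\qquad \min_{j\in A}|\beta_j+L_j|\ge(t+2\delta)\lambda. \tag{A.6}$$

*Step 3: screening.* Replace (3.2) with

$$S_0=\emptyset,\qquad S_{i+1}=H_{t\lambda}(w^i),\qquad w^i=\tilde\beta(S_i)+X'\{y-X\tilde\beta(S_i)\},\qquad \hat S=S_{K+1}.$$

We show that, with probability $1-o(1)$,

$$|\hat S\triangle A|=o(1/\lambda),\qquad \|\beta_{A\setminus\hat S}\|_1=o(1). \tag{A.7}$$

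Put $w^\circ=\beta^\circ+X'r$, $v^i=\tilde\beta(S_i)-\beta^\circ$, and $d_i=|S_i\triangle A|$. Then $w^i=w^\circ-\Gamma v^i$. By (D1), each $w_j^\circ-\beta_j$ is a linear form in $\xi$ of norm at most $1+o(1)$. Work on the event where $\mathcal E$ holds and (A.6) holds for these forms.

Let $|T|\le2q$. Use (A.2) with $s=q$, (D1), and Lemma A.2, in which $B=O(d_i\lambda+1)$. They give

$$\|(\Gamma v^i)_T\|\le2C\lambda\big(\sqrt q\,\|v^i\|+\|v^i_{A^c}\|_1\big)=O(\lambda)\big(\sqrt{q\lambda B}+B\big).$$

Since $d_i\le2q$, it follows that

$$\|(\Gamma v^i)_T\|^2=O(\lambda^2)(q\lambda^2+\lambda)(d_i+1/\lambda)=o(\lambda^2)(d_i+1/\lambda). \tag{A.8}$$

By (A.6), every misplaced index has $|(\Gamma v^i)_j|\ge2\delta\lambda$. So (A.3) and (A.8) give $d_{i+1}\le o(1)(d_i+1/\lambda)$, uniformly in $i$. Therefore $d_i\le q2^{-i}+o(1/\lambda)$, and both $d_K$ and $d_{K+1}$ are $o(1/\lambda)$.

Put $D=\hat S\triangle A$. By (A.8), $\|(\Gamma v^K)_D\|_1\le\sqrt{|D|}\,\|(\Gamma v^K)_D\|=o(1)$. By (A.6), $\|w^K_{\hat S\setminus A}\|_1\le t\lambda|D|+o(1)=o(1)$. The second part of (A.3) now gives $\|w^K_{A\setminus\hat S}\|_1=o(1)$. Finally, $\|(w^K-\beta)_D\|_1\le h_1|D|+\|(\Gamma v^K)_D\|_1=o(1)$. This proves (A.7).

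*Step 4: correction.* Put $s_n=2g\lambda\sqrt q=o(1)$. By (D3), $\|(u_j^0)_S\|\le s_n$ for $|S|\le q$ and large $n$. Define

$$z_j(S)=z_j^0+s_n\,z\big(S,(u_j^0)_S/s_n\big),\qquad \hat\beta_j=z_j(\hat S)'y,\qquad \hat A=\{j:|\hat\beta_j|>t\lambda\}.$$

By Lemma A.4, $e_j-X'z_j(S)$ vanishes on $S$, and its other components differ from those of $u_j^0$ by at most $s_n\gamma=o(\lambda)$. The lemma also gives

$$\|z_j(S)\|=1+o(1),\qquad \|z_j(S)-z_j(A)\|=O(\lambda\sqrt{|S\triangle A|}).$$

By Lemma A.5 and (A.7), $\{z_j(\hat S)-z_j(A)\}'\xi=O(\lambda^2|D|)=o(\lambda)$. By (A.7), the coefficients in $A\setminus\hat S$ contribute $o(\lambda)$ to $\{e_j-X'z_j(\hat S)\}'\beta$. Hence, with probability $1-o(1)$, for all $j$,

$$|\hat\beta_j-\beta_j-z_j(A)'\xi|\le\pi_j+o(\lambda),\qquad \pi_j=\sum_{k\notin A}\min(|\Gamma_{jk}|,g\lambda)|\beta_k|\le g\eta\lambda. \tag{A.9}$$

The set $V=\{j:\pi_j>\delta\lambda\}$ does not depend on $\xi$, and it has fewer than $d_0$ elements for large $n$. To see this, suppose that $T\subseteq V$ and $|T|=d_0$. Treat separately the indices $k$ that belong to $T$ or satisfy the inequality in (D2). There are at most $2d_0$ of them, so

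$$d_0\delta\lambda<\sum_{j\in T}\pi_j\le d_0\delta\lambda/2+2d_0^2ga\lambda.$$

This is impossible for large $n$, because $a\to0$.

Every $j\notin V$ is classified correctly, by (A.9) and (A.6) with $L_j=z_j(A)'\xi$. For $j\in V$, Step 2 with $s=0$ gives $|z_j(A)'\xi|\le\delta\lambda$ with probability $1-o(1)$. Then $|\hat\beta_j-\beta_j|\le(g\eta+2\delta)\lambda$, and (A.5) shows that these indices are also classified correctly. ∎

### A.4. Proof of Theorem 4(ii)

We use two ways of concealing a change in one coefficient. The first is to randomize its location. Its proof is the usual truncated second moment argument (see Ingster and Suslina (2003)).

**Lemma A.6.** *Let* (A3) *and* (A6) *hold, and let $\max|\Gamma_{jk}|=O(\lambda)$. Let $J$ be independent of $\xi$ and uniform on a set $Q$ of size $p^{s+o(1)}$. If $c$ is a constant with $|c|<\sigma\sqrt s$, the total variation distance between the laws of $c\lambda x_J+\xi$ and $\xi$ tends to zero, uniformly over sets $Q$ of that size.*

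**Proof.** By symmetry, take $c\ge0$. Put $\tau=(c/\sigma)\sqrt{2\log p}$ and $Z_j=\sqrt n\,x_j'\xi/\sigma$. The likelihood ratio $L$ is the average over $Q$ of $L_j=\exp(\tau Z_j-\tau^2/2)$. Let $\bar L$ be the average of $\bar L_j=L_jI\{Z_j\le\tau+(\log p)^{1/4}\}$.

We have $E\bar L_j=\Phi((\log p)^{1/4})\to1$. Also $\bar L_j\le p^{c^2/\sigma^2+o(1)}$, so $E\bar L_j^2=o(|Q|)$. For $j\ne k$, $E\bar L_j\bar L_k\le\exp(\tau^2\Gamma_{jk})=1+o(1)$, because $(\log p)^3=o(n)$. Thus $E(\bar L-1)^2\to0$. Since $L\ge\bar L$ and $EL=1$, we get $E|L-1|\to0$. ∎

The second is to imitate the change with many small coefficients. This is an approximate version, with a sharp constant, of the $\ell_1$ quotient property of Gaussian matrices (see Wojtaszczyk (2010)).

**Lemma A.7.** *Let* (A5)–(A7) *hold, $N\le p/2$, and $0<c<\mu$. There is a constant $\eta_0<\eta$ such that the following holds with probability tending to one. For all but $o(N)$ indices $j\le N$, there is a vector $w^j$ supported on $\{k>p/2\}$ with*

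$$\|w^j\|_1\le\eta_0,\qquad \|w^j\|_\infty\le a,\qquad \|Xw^j-c\lambda x_j\|=o(n^{-1/2})$$

*uniformly in $j$.*

**Proof.** Choose $g$ with $c/\eta<g<\sqrt{1-\nu}$, and put $G_j=\{k>p/2:\Gamma_{jk}>g\lambda\}$. Given $x_j$, the $\Gamma_{jk}$ with $k\ne j$ are independent with density $C_n(1-u^2)^{(n-3)/2}$, where $C_n\asymp\sqrt n$. Integration over $[g\lambda,g\lambda+n^{-1/2}]$ gives $P(\Gamma_{jk}>g\lambda)\ge p^{-g^2+o(1)}$. So $|G_j|$ is binomial with mean at least $p^{1-g^2+o(1)}$. Since $1-g^2>\nu$, $|G_j|/n\to\infty$ in probability.

Put $w^j=c\lambda1_{G_j}/\sum_{k\in G_j}\Gamma_{jk}$. Its components are at most $c/(g|G_j|)=o_p(1/n)$, and $\|w^j\|_1\le\eta_0\equiv c/g$. Moreover,

$$Xw^j-c\lambda x_j=\sum_{k\in G_j}w_k^j(x_k-\Gamma_{jk}x_j).$$

Given $x_j$ and the $\Gamma_{jk}$, the vectors in parentheses are independent, have mean zero, and have length at most 1. The conditional mean squared length of the sum is therefore at most $c^2/(g^2|G_j|)=o_p(1/n)$.

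These distributions do not depend on $j$. Hence there is a sequence $\delta_n\to0$ such that each $j$ satisfies the three bounds, the last in the form $\delta_n/\sqrt n$, with probability at least $1-\delta_n$. Markov's inequality bounds the fraction of exceptional indices. ∎

We now prove the theorem. Since $\nu$ and $\mu$ cannot both be zero, $t_0>\bar a$. We can therefore choose $t$ with $\bar a<t<t_0$ such that either $t=\bar b$ or $0<\bar b-t<t_1$.

If $t_0=\bar a+\sigma\sqrt{\nu/2}$, then $\nu>0$, and we put $a_0=a$ and $N=q+\lfloor1/(\lambda\log p)\rfloor$. Otherwise, put $a_0=0$ and $N=\lfloor p/2\rfloor$. In both cases $q\le N\le p/2$ for large $n$, and $(N-q+1)a_0=o(1)$. Fix a design that satisfies (D1) and the conclusion of Lemma A.7 for the values of $c$ to which that lemma is applied below. There are at most two such values, so these designs have probability tending to one.

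Let $U$ be a uniformly chosen $q$-element subset of $\{1,\ldots,N\}$, and let $J$ be uniform on $U$. Generate $y$ from

$$\beta^*=b1_{U\setminus\{J\}}+t\lambda e_J+a_01_{\{1,\ldots,N\}\setminus U}.$$

We claim that, uniformly over selectors,

$$P(\hat A=U\setminus\{J\})\ge1-R(\hat A)-o(1),\qquad P(\hat A=U)\ge1-R(\hat A)-o(1). \tag{A.10}$$

The two events are disjoint, so (A.10) implies $R(\hat A)\ge1/2-o(1)$.

Consider the first inequality. Given $U\setminus\{J\}$, the index $J$ is uniform on $N-q+1$ indices. If $t_0=\bar a+\sigma\sqrt{\nu/2}$, apply Lemma A.6 with $s=\nu/2$ and $c=t-\bar a$. Otherwise, if $t_0=\sigma$, apply it with $s=1$ and $c=t$. In either case, lowering $\beta_J^*$ to $a_0$ changes the joint law of $(U\setminus\{J\},y)$ by $o(1)$ in total variation. The resulting vector belongs to $\mathcal B_{U\setminus\{J\}}$, which proves the inequality.

In the remaining case, $t_0=\bar a+\mu$. Apply Lemma A.7 with $c=t-\bar a$. Except with probability $o(1)$ over $J$, the vector $\beta^*-c\lambda e_J+w^J$ belongs to $\mathcal B_{U\setminus\{J\}}$, and its image under $X$ is within $o(n^{-1/2})$ of $X\beta^*$. The two laws of $y$ then differ by $o(1)$ in total variation, which again proves the inequality.

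The second inequality in (A.10) is immediate if $t=\bar b$, since then $\beta^*\in\mathcal B_U$. Otherwise put $c=\bar b-t$. If $t_1=\sigma\sqrt\vartheta$, condition on $U$ and apply Lemma A.6 with $s=\vartheta$ and $-c$ in place of $c$. Raising $\beta_J^*$ to $b$ changes the joint law of $(U,y)$ by $o(1)$ and gives a vector in $\mathcal B_U$. If $t_1=\mu$, apply Lemma A.7 as before, now with $\beta^*+c\lambda e_J-w^J\in\mathcal B_U$. This proves (A.10) and the theorem. ∎

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1-58. Cambridge University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837-1875.

Candès, E. J., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59**, 1207-1223.

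Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Dossal, C., Chabanol, M.-L., Peyré, G. and Fadili, J. (2012). Sharp support recovery from noisy random measurements by $\ell_1$-minimization. *Appl. Comput. Harmon. Anal.* **33**, 24-43.

Horowitz, J. L. and Huang, J. (2013). Penalized estimation of high-dimensional models under a generalized sparsity condition. *Statist. Sinica* **23**, 725-748.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869-2909.

Li, Y., Zheng, Z., Zhou, J. and Zhu, Z. (2021). High-dimensional inference via hybrid orthogonalization. arXiv:2111.13391.

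Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**, 2517-2532.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* **110**, 597-614.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Statist.* **5**, 688-749.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210-268. Cambridge University Press.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* **10**, 1-13.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894-942.

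Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567-1594.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217-242.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277-2293.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
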